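# On the Dimension-Free Smoothness of Symmetric Matrix Valued Functions

Claude

*Autonomous unpublished manuscript*

A real function $f$ acts on symmetric matrices through their eigenvalues. We prove that along every line $A+tH$ the resulting matrix function has the same $L^q$ smoothness as $f$, with a constant that depends neither on $A$ nor on the size of the matrices. This holds in Schatten norms, for $1<q<\infty$ and orders of smoothness $2/q<s<2$. In particular, the semismoothness remainder of the projection onto the positive semidefinite cone has order $3/2$ in the mean square along every line, with an absolute constant, and this order is optimal. We also show that the matrix absolute value is bounded on the Besov spaces $B^\alpha_{q,p}$, $0<\alpha<1+1/q$, uniformly in the size of the matrices.

*Keywords:* Matrix function, semismooth mapping, semidefinite projection, Schatten norm, Besov space, spectral averaging.

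*2020 Mathematics Subject Classification:* 15A16, 47A55, 49J52, 46E35.

## 1. Introduction

Let $\mathbb S^{d\times d}$ be the space of real symmetric matrices of size $d$. If $X\in\mathbb S^{d\times d}$ has eigenvalues $\lambda_k$ and orthonormal eigenvectors $e_k$, then a function $f:\mathbb R\to\mathbb R$ determines the matrix

$$F(X):=\sum_{k=1}^d f(\lambda_k)\,e_ke_k^\top. \tag{1}$$

For $f(x)=x_+$ this is the metric projection onto the positive semidefinite cone. Newton type methods for such mappings rest on estimates of the remainder

$$\mathcal R(X,H):=F(X+H)-F(X)-F'(X+H,H), \tag{2}$$

where $F'$ is the directional derivative. Strong semismoothness at $X$ requires $\mathcal R(X,H)=O(\|H\|^2)$. Sun and Sun [20] proved it for $|x|$ and $x_+$. Chen, Qi and Tseng [8] and Shapiro [19] showed that it passes from $f$ to $F$ in general, and Ding, Sun, Sun and Toh [10] treated spectral operators.

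These results concern one fixed matrix $X$. The proof in [19] separates the distinct eigenvalues of $X$ by contours, so its constants depend on $d$ and on the eigenvalue gaps. Some dependence is unavoidable: for $f(x)=x_+$ the constant blows up as a nonzero eigenvalue approaches zero. The estimates therefore say little about large matrices whose spectrum crowds around a kink of $f$. This paper asks how much smoothness $F$ inherits uniformly over all matrices of all sizes. The question has a sharp answer when smoothness is measured in the mean along a line.

Write $\|\cdot\|_q$ for the Schatten norm, so that $\|\cdot\|_2$ is the Frobenius norm, and put $\Delta_h^2g(t):=g(t+h)-2g(t)+g(t-h)$.

**Definition 1.1.** For a continuous real or matrix valued function $g$ on $\mathbb R$, let

$$\|g\|_{L^q}:=\Big(\int_{\mathbb R}\|g(t)\|_q^q\,dt\Big)^{1/q},\qquad [g]_{s,q}:=\sup_{h>0}h^{-s}\|\Delta_h^2g\|_{L^q}. \tag{3}$$

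Thus $[g]_{s,q}$ is the seminorm of the Besov space $\dot B^s_{q,\infty}$. Unless stated otherwise,

$$1<q<\infty,\qquad 2/q<s<2,\qquad \rho:=sq-1. \tag{4}$$

The main result, Theorem 4.1, gives for every continuous $f$, every $d$ and all $A,H\in\mathbb S^{d\times d}$

$$\big[\,t\mapsto F(A+tH)\,\big]_{s,q}\le C_{s,q}\,[f]_{s,q}\,\|H\|_\rho^{\,s-1/q}. \tag{5}$$

For commuting $A$ and $H$, a change of variables gives (5) with constant one. So noncommutativity costs only a constant factor.

A function whose derivative has bounded variation satisfies $[f]_{1+1/q,q}<\infty$. For the semidefinite projection we obtain, with an absolute constant $C$,

$$\int_{\mathbb R}\|\mathcal R(A+tH,hH)\|_2^2\,dt\le C\,h^3\|H\|_2^2. \tag{6}$$

No gap, nondegeneracy or density condition is placed on the spectrum, and $H$ may be indefinite. Theorem 4.3 replaces lines by matrix valued functions $U$ of several variables. It shows that $U\mapsto F(U)$ is bounded on Besov spaces of order $0<\alpha<1+1/q$, uniformly in $d$, when $f$ is Lipschitz, $f(0)=0$ and $[f]_{1+1/q,q}<\infty$.

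The closest earlier results that we know are the following. Potapov and Sukochev [18] proved, for Lipschitz $f$ and $1<q<\infty$, that

$$\|F(X)-F(Y)\|_q\le C_q\operatorname{Lip}(f)\,\|X-Y\|_q, \tag{7}$$

the case of $|x|$ being due to Davies [9]. Aleksandrov and Peller [1, 2] proved that Hölder–Zygmund smoothness passes from $f$ to $F$. Their operator norm theorem is the formal case $q=\infty$ of (5), and for a function with a kink it gives only order one. The higher order differentiability theorems in [7, 13] require higher derivatives of $f$. Frank and Pushnitski [11] allow singular functions from Besov classes, under Kato smoothness assumptions on the operators.

For $d=1$ and $f(x)=|x|$, the boundedness in Theorem 4.3 is due to Bourdaud and Meyer [5] and Oswald [14]; see [6] for general scalar $f$. First order Sobolev continuity of the eigenvalue mapping was recently proved by Parusiński and Rainer [15]. The eigenvalue mapping itself does not satisfy a dimension-free bound like (5) (Example 4.6).

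In Section 2 we bound a second difference of $F$ by the part of $H$ that couples nearby eigenvalues. In Section 3 we show that such coupling, at any fixed level of the spectrum, can occur only a limited number of times along a line. Section 4 contains the theorems and examples.

We use the following notation. The singular values of $Y$ are $\sigma_1(Y)\ge\sigma_2(Y)\ge\dots$, continued by zeros. We write $\|Y\|:=\sigma_1(Y)$ and $\|Y\|_{(N)}:=\sum_{k\le N}\sigma_k(Y)$. The spectral projection of $X$ for a set $J\subset\mathbb R$ is $P(X,J)$, and

$$\Delta^2F(X;H):=F(X+H)-2F(X)+F(X-H).$$

Constants $C$ depend only on $s$ and $q$ unless indicated otherwise.

Besides Hölder's inequality and complex interpolation for Schatten classes, we need three standard facts (see [3, 17]). First,

$$\|Y+Z\|_{1/2}^{1/2}\le\|Y\|_{1/2}^{1/2}+\|Z\|_{1/2}^{1/2}. \tag{8}$$

Second, if $\Phi$ and $\Psi$ have $N$ columns, then compressing $Y$ to their ranges and applying Hölder's inequality gives

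$$\|\Phi^*Y\Psi\|_{1/2}\le\|\Phi\|_2\,\|Y\|_{(N)}\,\|\Psi\|_2. \tag{9}$$

Third, the sequence $\|Y\|_{(N)}/N$ is nonincreasing, and since $\rho>1$, Hardy's inequality gives

$$\sum_{N\ge1}\big(\|Y\|_{(N)}/N\big)^\rho\le C\|Y\|_\rho^\rho. \tag{10}$$

## 2. Resolvent estimates

In this section $f$ is continuous and $[f]_{s,q}\le1$. By (4) we have $1<\rho<2q-1$. We can therefore fix $r$ and $\beta$ with

$$\frac{\rho+1}2<r<\min\{\rho,q\},\qquad 0<1-\frac\rho{2r}<\beta<\frac12. \tag{11}$$

Points of the upper half plane are written $z=c+iy$, and $dm:=y^{-2}dc\,dy$. Let

$$\psi_z(x):=\frac{y^2}{|x-z|^2}=\operatorname{Im}\frac y{x-z}.$$

Given symmetric $X$ and $H$, let $T_z$ be the second difference $\Delta^2F(X;H)$ formed with $\psi_z$ in place of $f$. Put $G:=(X-z)^{-1}$ and $G_\tau:=(X+\tau H-z)^{-1}$ for $\tau=\pm1$. Since $G_\tau=G-\tau GHG+GHG_\tau HG$,

$$T_z=\sum_{\tau=\pm1}\operatorname{Im}\big(y\,GHG_\tau HG\big), \tag{12}$$

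where $\operatorname{Im}Y:=(Y-Y^*)/2i$. We begin with a form of Calderón's reproducing formula.

**Lemma 2.1.** *There is a real function $a$ on the upper half plane with*

$$\int_{\mathbb R}|a(c+iy)|^q\,dc\le Cy^{\rho+1}\qquad(y>0) \tag{13}$$

*such that $\Delta^2F(X;H)=\int a(z)T_z\,dm(z)$ for all symmetric $X$ and $H$. The integral converges absolutely.*

**Proof.** Let $K_y(x)=y/\pi(x^2+y^2)$ be the Poisson kernel, and set

$$w_y:=\frac y2\int K_y''(t)\,\Delta_t^2f\,dt,\qquad u_y:=-4K_y*w_y,\qquad a(c+iy):=-\frac4\pi\,y\,w_y(c).$$

Minkowski's inequality gives $\|w_y\|_{L^q}\le Cy^{s-1}$, which is (13). By Hölder's inequality, $|u_y|\le Cy^{s-1-1/q}$ and $|u_y''|\le Cy^{s-3-1/q}$. Hence

$$\tilde f(x):=\int_0^1u_y(x)\,dy+\int_1^\infty\big[u_y(x)-u_y(0)-u_y'(0)x\big]\,dy$$

converges locally uniformly.

Fix $v>0$ and let $\phi:=\Delta_v^2f\in L^q$. The kernel $K_y''$ is even and has integral zero, so $\Delta_v^2w_y=yK_y''*\phi$. The semigroup property and harmonicity of the Poisson kernel then give $\Delta_v^2u_y=y\,\partial_y^2(K_{2y}*\phi)$. Therefore

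$$\int_{y_1}^{y_2}\Delta_v^2u_y\,dy=\chi_{y_1}*\phi-\chi_{y_2}*\phi,\qquad\chi_y:=K_{2y}-y\,\partial_y(K_{2y}).$$

Here $\chi_y(x)=y^{-1}\chi_1(x/y)$, and $\chi_1$ is bounded and integrable with integral one. So the right side tends to $\phi$ in $L^q$ as $y_1\to0$ and $y_2\to\infty$. Thus $\Delta_v^2(f-\tilde f)=0$ for all $v$, and $f-\tilde f$ is affine.

Affine functions contribute nothing to $\Delta^2F(X;H)$, and $u_y=y^{-2}\int a(z)\psi_z\,dc$. This gives the formula as an iterated integral.

For $y\le1$, the norm $\|T_z\|$ is at most twice the sum of $\psi_z$ over the eigenvalues of $X$ and $X\pm H$. For $y\ge1$ it is $O(y|z|^{-3})$ by (12). By (13), the integral $y^{-2}\int|a|\,\|T_z\|\,dc$ is $O(y^{s-1-1/q})$ in the first range and $O(y^{s-3-1/q})$ in the second, with constants depending on $X$ and $H$. This proves absolute convergence. □

Next we sort the terms of this representation by size. The majorant used below is of a kind familiar from [12]. For a dyadic interval $I$ with center $c_I$ and length $y_I$, let

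$$Q_I:=I\times(y_I,2y_I],\qquad a_I:=\int_{Q_I}|a|\,dm.$$

**Lemma 2.2.** *There are numbers $b_I\ge a_I$ such that*

$$\sum_{I:\,y_I=y}b_I^q\le Cy^\rho\qquad(y\in2^{\mathbb Z}) \tag{14}$$

*and the following holds. Let $\mathcal D_n:=\{I:2^n\le b_I<2^{n+1}\}$ and $\Omega_n:=\bigcup_{I\in\mathcal D_n}Q_I$. Then for all $\theta>1$, $n\in\mathbb Z$ and $x\in\mathbb R$,*

$$\int_{\Omega_n}\Big(\frac y{|x-z|}\Big)^\theta|a(z)|\,dm(z)\le C_\theta\,2^n. \tag{15}$$

**Proof.** By (13) and Hölder's inequality, the numbers $a_I$ satisfy (14). Put $\delta:=\rho/2q$ and

$$b_I:=\sup_{J:\,y_J\le y_I}a_J\Big(\frac{y_I}{y_J}\Big)^\delta\Big(1+\frac{|c_I-c_J|}{y_I}\Big)^{-1}.$$

Bounding the $q$th power of the supremum by a sum, and using $q>1$, we get

$$\sum_{y_I=y}b_I^q\le C\sum_{y_J\le y}a_J^q\,(y/y_J)^{\rho/2}\le Cy^\rho.$$

The definition and the triangle inequality also give

$$b_I\ge b_J\Big(\frac{y_I}{y_J}\Big)^\delta\Big(1+\frac{|c_I-c_J|}{y_I}\Big)^{-1}\qquad\text{if }y_J\le y_I. \tag{16}$$

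Fix $x$ and $n$ with $\mathcal D_n\ne\emptyset$, and let $r_I:=|x-c_I-iy_I|$. By (14), the lengths of the intervals in $\mathcal D_n$ are bounded below. So $r_I$ attains its minimum $r_0$ over $\mathcal D_n$ at some interval $J$. We claim that

$$y_I/r_I\le6\,(r_0/r_I)^\eta\quad\text{for }I\in\mathcal D_n,\qquad\eta:=\delta/(1+\delta). \tag{17}$$

This is clear if $y_I\le r_0$. Otherwise $y_I>r_0\ge y_J$, and (16) gives

$$2>b_I/b_J\ge(y_I/r_0)^\delta\,y_I/(3r_I),$$

which implies (17).

Consider the intervals in $\mathcal D_n$ with $2^jr_0\le r_I<2^{j+1}r_0$, where $j\ge0$. At most $C2^jr_0/y$ of them have a given length $y$. Summing over the lengths allowed by (17), we find that they contribute at most $C_\theta2^{-j\eta(\theta-1)}$ to $\sum_I(y_I/r_I)^\theta$. Hence the sum over all of $\mathcal D_n$ is at most $C_\theta$. Since $y/|x-z|\le Cy_I/r_I$ on $Q_I$ and $a_I<2^{n+1}$, this proves (15). □

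For $\varepsilon>0$ define

$$\mathcal E(\varepsilon):=\varepsilon^{-1}\sup_{J,\,\tau}\big\|P(X,J)\,H\,P(X+\tau H,J)\big\|_{2r}, \tag{18}$$

where $J$ runs over the closed intervals of length $2\varepsilon$ and $\tau=\pm1$.

**Proposition 2.3.** *For all symmetric $X$ and $H$,*

$$\|\Delta^2F(X;H)\|_q^q\le C\sum_{\varepsilon\in2^{\mathbb Z}}\varepsilon^\rho\,\mathcal E(\varepsilon)^{2r}. \tag{19}$$

**Proof.** Write $R:=\Delta^2F(X;H)=\sum_nR_n$, where $R_n:=\int_{\Omega_n}aT_z\,dm$. By (15) with $\theta=2$, the function $\int_{\Omega_n}a\psi_z\,dm$ is bounded by $C2^n$. Hence

$$\|R_n\|\le C2^n. \tag{20}$$

We now estimate $\|R_n\|_r$. Let $z\in Q_I$, and put $S:=|yG|$ and $S_\tau:=|yG_\tau|$. These are positive definite contractions. Define

$$B_z:=yG\,S^{-\beta},\qquad Z:=S^\beta HS_\tau^\beta,\qquad Y_z^\tau:=y^{-2}\,Z\,\big(yG_\tau S_\tau^{-2\beta}\big)\,Z^*.$$

Then $yGHG_\tau HG=B_zY_z^\tau B_z$. The matrix $B_z$ is normal, with $|B_z|=S^{1-\beta}$. Since $2\beta<1$, the middle factor of $Y_z^\tau$ is a contraction, so $\|Y_z^\tau\|_r\le y^{-2}\|Z\|_{2r}^2$.

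Split the real line into the set $|x-c|\le y_I$, indexed by $j=0$, and the sets $2^{j-1}y_I<|x-c|\le2^jy_I$ for $j\ge1$. On the corresponding spectral subspaces of $X$ and $X+\tau H$, the matrices $S$ and $S_\tau$ have norm at most $C2^{-j}$. Therefore

$$\|Z\|_{2r}\le C\sum_{j,l\ge0}2^{-\beta(j+l)}\,2^{\max\{j,l\}}y_I\,\mathcal E\big(2^{\max\{j,l\}}y_I\big).$$

Summing over the smaller index, we obtain

$$\|Y_z^\tau\|_r^r\le C\mathcal N(y_I),\qquad\mathcal N(y):=\Big(\sum_{j\ge0}2^{j(1-\beta)}\mathcal E(2^jy)\Big)^{2r}. \tag{21}$$

Equip $\Omega_n$ with the measure $|a|\,dm$, and consider the linear mapping

$$(Y_z)\mapsto\int_{\Omega_n}B_zY_zB_z\,|a|\,dm.$$

It is a contraction from $L^1$ with values in the trace class to the trace class. By (15) with $\theta=2-2\beta>1$, we have $\big\|\int_{\Omega_n}|B_z|^2|a|\,dm\big\|\le C2^n$. The Cauchy–Schwarz inequality then bounds the mapping by $C2^n$ from $L^\infty$ to the operator norm. Interpolating, and using (12) and (21), we get

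$$\|R_n\|_r^r\le C2^{n(r-1)}\sum_{I\in\mathcal D_n}a_I\,\mathcal N(y_I)\le C2^{nr}N_n,\qquad N_n:=\sum_{I\in\mathcal D_n}\mathcal N(y_I). \tag{22}$$

By (20), $\|\sum_{n\le l}R_n\|\le C_12^l$. So the number of singular values of $R$ exceeding $(C_1+1)2^l$ is at most $2^{-lr}\|\sum_{n>l}R_n\|_r^r$. Since $r<q$, (22) and Young's convolution inequality give

$$\|R\|_q^q\le C\sum_l\Big(\sum_{n>l}2^{(n-l)(1-q/r)}\big(2^{nq}N_n\big)^{1/r}\Big)^r\le C\sum_n2^{nq}N_n.$$

By (14), the last sum is at most

$$\sum_Ib_I^q\,\mathcal N(y_I)\le C\sum_{y\in2^{\mathbb Z}}y^\rho\mathcal N(y).$$

Finally, $1-\beta<\rho/2r$ by (11), so another application of Young's inequality bounds this by the right side of (19). □

## 3. Spectral projections along a curve

The idea of this section is an orthogonality relation. Suppose that $(A+tH)\phi=c\phi$ and $(A+t'H)\psi=c\psi$ with $t\ne t'$. Then $\phi^\top H\psi=0$. Eigenvectors that cross the level $c$ at different times are thus orthogonal for the form $H$, and the singular values of $H$ limit the number of fast crossings.

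We need a version for approximate eigenvectors and for curves. The resulting bound is in the spirit of spectral averaging [4], but it counts singular values and needs no sign condition on $H$.

**Definition 3.1.** A nonincreasing sequence $\nu=(\nu_N)_{N\ge1}$ *controls* a curve $V:\mathbb R\to\mathbb S^{d\times d}$ if the following holds. For every $N$, all unit vectors $\phi_j,\psi_k\in\mathbb R^d$ and all real $t_j,t_k'$ with $t_j\ne t_k'$ for $1\le j,k\le N$, the matrix

$$M_V:=\Big(\phi_j^\top\,\frac{V(t_k')-V(t_j)}{t_k'-t_j}\,\psi_k\Big)_{j,k=1}^N$$

satisfies $\|M_V\|_{1/2}\le N^2\nu_N$.

By (9), the line $A+tH$ is controlled by $\nu_N=\|H\|_{(N)}/N$.

**Lemma 3.2.** *Let $\nu$ control $V$, let $h>0$, and let $x_k=x+kh$, where $k$ runs over a finite set of integers. Form the block diagonal matrices*

$$X:=\bigoplus_kV(x_k),\qquad H:=\bigoplus_k\big(V(x_k+h)-V(x_k)\big),\qquad E:=\bigoplus_k\Delta_h^2V(x_k),$$

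*and put $\mu_N:=2h\nu_N+10\|E\|_{(N)}/N$. Then the quantity* (18) *satisfies*

$$\mathcal E(\varepsilon)^{2r}\le C\sum_{N\ge1}\min\{1,\mu_N/\varepsilon\}^{2r-1}. \tag{23}$$

**Proof.** Fix $J$ and $\tau$. After subtracting a multiple of the identity from $V$, we may assume $J=[-\varepsilon,\varepsilon]$. Let $X':=X+\tau H$. Then

$$X'=\bigoplus_kV(x_k+\tau h)-E',$$

where $E'=0$ if $\tau=1$ and $E'=E$ if $\tau=-1$. We have to estimate $Y:=P(X,J)(X'-X)P(X',J)$. Clearly $\|Y\|\le2\varepsilon$, and Definition 3.1 with $N=1$ gives $\|Y\|\le\|H\|\le\mu_1$. We claim that

$$\sigma_{DN}(Y)\le\mu_N+14\varepsilon/D\qquad\text{for all integers }D\ge2,\ N\ge1. \tag{24}$$

Assume $\sigma_{DN}(Y)>0$. Since $Y$ is block diagonal, each pair of singular vectors can be chosen within a single block. Among the first $DN$ pairs, there are $N$ whose block indices lie in one residue class modulo $D$. Restrict all matrices to the blocks in this class, and let $\Phi$ and $\Psi$ have the chosen left and right singular vectors as columns. These columns are orthonormal, and

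$$\|X\Phi\|\le\varepsilon,\qquad\|X'\Psi\|\le\varepsilon,\qquad\sigma_N\big(\Phi^\top(X'-X)\Psi\big)\ge\sigma_{DN}(Y). \tag{25}$$

Let $\Gamma$ have zero diagonal blocks, and let its $(k,l)$ block be $(1+\tau(l-k))^{-1}I_d$ for $k\ne l$. It is a finite section of convolution with the sequence

$$\frac1{1+Dn}=\frac1{Dn}-\frac1{Dn(1+Dn)},\qquad n\ne0.$$

By Hilbert's inequality, convolution with $1/n$ has norm $\pi$. Hence $\|\Gamma\|\le\pi/D+2\pi^2/(3D^2)\le7/D$. Consider

$$M:=\Phi^\top\big[(I+\Gamma)X'-X(I+\Gamma)\big]\Psi.$$

By (25), $\sigma_N(M)\ge\sigma_{DN}(Y)-14\varepsilon/D$.

On the other hand, $x_l+\tau h-x_k=\tau h\,(1+\tau(l-k))$, and this is nonzero within our residue class. Therefore

$$M=\tau h\,M_V-\Phi^\top(I+\Gamma)E'\Psi,$$

where $M_V$ has the form in Definition 3.1. Since $\|I+\Gamma\|\le5$, inequalities (8) and (9) give

$$N^2\sigma_N(M)\le\|M\|_{1/2}\le2\big(hN^2\nu_N+5N\|E\|_{(N)}\big)=N^2\mu_N.$$

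This proves (24).

Now let $0<\eta<2\varepsilon$, and let $n(\eta)$ be the number of indices $N$ with $\mu_N>\eta/2$. Then $Y$ has at most $60\,\varepsilon\,n(\eta)/\eta$ singular values larger than $\eta$. If $n(\eta)=0$, this follows from $\|Y\|\le\mu_1$. If $1\le n(\eta)<\infty$, it follows from (24) with $D=\lceil28\varepsilon/\eta\rceil$ and $N=n(\eta)+1$. Consequently

$$\|Y\|_{2r}^{2r}\le C\varepsilon\int_0^{2\varepsilon}\eta^{2r-2}\,n(\eta)\,d\eta\le C\varepsilon\sum_N\min\{\varepsilon,\mu_N\}^{2r-1},$$

which is (23). □

**Proposition 3.3.** *Let $f$ be continuous with $[f]_{s,q}<\infty$, and let $\nu$ control $V$. Then for all $x\in\mathbb R$ and $h>0$, with $x_k=x+kh$,*

$$\sum_{k\in\mathbb Z}\big\|\Delta^2F\big(V(x_k);V(x_{k+1})-V(x_k)\big)\big\|_q^q\le C[f]_{s,q}^q\Big(h^\rho\|\nu\|_{\ell^\rho}^\rho+\sum_{k\in\mathbb Z}\|\Delta_h^2V(x_k)\|_\rho^\rho\Big). \tag{26}$$

**Proof.** By homogeneity we may assume $[f]_{s,q}\le1$, and it suffices to treat finite sums. Apply Proposition 2.3 to the block diagonal matrices of Lemma 3.2. Since $0<\rho<2r-1$,

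$$\sum_{\varepsilon\in2^{\mathbb Z}}\varepsilon^\rho\min\{1,\mu_N/\varepsilon\}^{2r-1}\le C\mu_N^\rho.$$

Sum over $N$ and use (10). □

The next lemma supplies a control for curves other than lines. Factoring a divided difference by means of rational functions is a device from the theory of Hankel operators [16].

Fix a real even Schwartz function $\varphi$ whose Fourier transform $\int\varphi(x)e^{-ix\xi}dx$ equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\varphi_\ell(x):=\ell^{-1}\varphi(x/\ell)$.

**Lemma 3.4.** *Suppose that $V=\sum_{j\ge0}W_j$ pointwise, where each $W_j\in L^q(\mathbb R;\mathbb S^{d\times d})$ is continuous and has Fourier transform supported in $[-1/\ell_j,1/\ell_j]$. Then $V$ is controlled by a sequence $\nu$ with*

$$\|\nu\|_{\ell^q}^{1/2}\le C_q\sum_{j\ge0}\big(\ell_j^{-1-1/q}\,\|W_j\|_{L^q}\big)^{1/2}, \tag{27}$$

*provided that the right side is finite.*

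**Proof.** Consider one term $W=W_j$, with $\ell=\ell_j$. The sampling formula gives

$$W(x)=\sum_{n\in\mathbb Z}W(n\ell)\,\varphi(x/\ell-n).$$

Let $D_j:=\ell^{-1}\bigoplus_nW(n\ell)$. From $W=W*\varphi_\ell$ and Hölder's inequality,

$$\|D_j\|_q\le C\ell^{-1-1/q}\|W\|_{L^q}. \tag{28}$$

Put $\zeta(u):=(u-i)/(u+i)$. Since $\varphi$ is a Schwartz function, $\varphi=\Theta\circ\zeta$ for a smooth function $\Theta$ on the unit circle. The divided difference of $\Theta$ is smooth on the torus, and $\zeta(u)-\zeta(v)=2i(u-v)/((u+i)(v+i))$. Expanding in a double Fourier series, we obtain

$$\frac{\varphi(u)-\varphi(v)}{u-v}=\sum_{k,l\in\mathbb Z}c_{kl}\,\frac{\zeta(u)^k}{u+i}\,\frac{\zeta(v)^l}{v+i},\qquad\sum_{k,l}|c_{kl}|^{1/2}<\infty.$$

It follows that $M_W=\sum_{k,l}c_{kl}\,\Phi_k^*D_j\Psi_l$. Here the column of $\Psi_l$ belonging to a point $t'$ and a unit vector $\psi$ is

$$\Big(\frac{\zeta(t'/\ell-n)^l}{t'/\ell-n+i}\,\psi\Big)_{n\in\mathbb Z},$$

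and $\Phi_k$ is defined in the same way with complex conjugate coefficients. All these columns have norm at most $C$. By (8) and (9), $\|M_W\|_{1/2}\le CN\|D_j\|_{(N)}$.

Applying (8) to the sum over $j$, we see that $V$ is controlled by

$$\nu_N:=C\Big(\sum_j\big(\|D_j\|_{(N)}/N\big)^{1/2}\Big)^2.$$

Now (27) follows from Minkowski's inequality in $\ell^{2q}$, Hardy's inequality and (28). □

## 4. Smoothness of matrix functions

**Theorem 4.1.** *Let $1<q<\infty$, $2/q<s<2$ and $\rho=sq-1$. There is a constant $C=C_{s,q}$ with the following property. For every continuous $f$ with $[f]_{s,q}<\infty$, every $d$ and all $A,H\in\mathbb S^{d\times d}$, the function $g(t):=F(A+tH)$ satisfies*

$$\sum_{k\in\mathbb Z}\|\Delta_h^2g(t+kh)\|_q^q\le C^q\,[f]_{s,q}^q\,h^\rho\,\|H\|_\rho^\rho\qquad(t\in\mathbb R,\ h>0). \tag{29}$$

*Moreover, for every continuous $f$,*

$$[f]_{s,q}\ \le\ \sup_{d,\;A,\;\|H\|_\rho\le1}\big[\,t\mapsto F(A+tH)\,\big]_{s,q}\ \le\ C\,[f]_{s,q}. \tag{30}$$

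**Proof.** The line $V(t)=A+tH$ has zero second differences and is controlled by $\nu_N=\|H\|_{(N)}/N$. So (29) follows from (26) and (10). Integrating (29) over $0\le t\le h$ and using $\rho+1=sq$ gives (5), and hence the upper bound in (30). The lower bound is the case $d=1$, $A=0$, $H=1$. □

From now on we take $s=1+1/q$, so that $\rho=q$, and we abbreviate $[f]_q:=[f]_{1+1/q,q}$. If $f$ is Lipschitz and $f'$ has bounded variation, then $\Delta_h^2f=f''*(h-|\cdot|)_+$, and so

$$[f]_q\le\operatorname{Var}(f')\qquad(1<q<\infty). \tag{31}$$

This covers all differences of Lipschitz convex functions. In particular, it covers projection onto an interval and soft thresholding.

**Corollary 4.2.** *Let $1<q<\infty$, and let $f$ be Lipschitz with $[f]_q<\infty$. For all $d$, all $A,H\in\mathbb S^{d\times d}$ and $h>0$, the remainder $\mathcal R(A+tH,hH)$ is defined for almost every $t$, and*

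$$\Big(\int_{\mathbb R}\|\mathcal R(A+tH,hH)\|_q^q\,dt\Big)^{1/q}\le C_q\,[f]_q\,h^{1+1/q}\,\|H\|_q. \tag{32}$$

**Proof.** By (7), the function $g(t)=F(A+tH)$ is Lipschitz. So $g'(t)=F'(A+tH,H)$ exists for almost every $t$. Let $g_v(t):=(g(t)-g(t-v))/v$. Then

$$g_v(t)-g_{2v}(t)=\frac{\Delta_v^2g(t-v)}{2v},$$

and (5) gives $\|g_v-g_{2v}\|_{L^q}\le C[f]_q\,v^{1/q}\|H\|_q$. Sum over $v=2^{-j}h$, $j\ge1$, and apply Fatou's lemma to obtain

$$\|g_h-g'\|_{L^q}\le C[f]_q\,h^{1/q}\|H\|_q.$$

It remains to note that $\mathcal R(A+tH,hH)=h\,(g_h-g')(t+h)$. □

For $U\in L^q(\mathbb R^n;\mathbb S^{d\times d})$, with the Schatten norm $\|\cdot\|_q$ on the values, define

$$\omega(U,h):=\sup_{|v|\le h}\|\Delta_v^2U\|_{L^q},\qquad|U|_{B^\alpha_{q,p}}:=\big\|h^{-\alpha}\omega(U,h)\big\|_{L^p((0,\infty),\,dh/h)}.$$

For $0<\alpha<2$, the Besov space $B^\alpha_{q,p}$ has the norm $\|U\|_{L^q}+|U|_{B^\alpha_{q,p}}$. The space $B^\alpha_{2,2}$ is the Sobolev space $H^\alpha$.

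**Theorem 4.3.** *Let $1<q<\infty$, and suppose that $L:=\operatorname{Lip}(f)+[f]_q<\infty$. Then for all $n$, $d$ and $U\in L^q(\mathbb R^n;\mathbb S^{d\times d})$,*

$$\omega(F(U),h)\le C_qL\Big(\sum_{j\ge0}\big[2^{-j(1+1/q)}\,\omega(U,2^jh)\big]^{1/2}\Big)^2. \tag{33}$$

*Consequently, for $0<\alpha<1+1/q$ and $1\le p\le\infty$,*

$$|F(U)|_{B^\alpha_{q,p}}\le C_{q,\alpha}\,L\,|U|_{B^\alpha_{q,p}}. \tag{34}$$

*If in addition $f(0)=0$ and $p<\infty$, then $U\mapsto F(U)$ maps $B^\alpha_{q,p}$ continuously into itself.*

**Proof.** Suppose first that $n=1$. Put $\ell_j:=2^jh$ and $V_j:=U*\varphi_{2\ell_j}$. By Hölder's inequality, $V_j\to0$ uniformly. So Lemma 3.4 applies to $V:=V_0$, with $W_j:=V_j-V_{j+1}$.

By (7), replacing $U$ by $V$ changes $\Delta_h^2F(U)$ by at most $CL\|U-V\|_{L^q}$ in $L^q$. Again by (7),

$$\big\|\Delta_h^2(F\circ V)(x)-\Delta^2F\big(V(x);V(x+h)-V(x)\big)\big\|_q\le CL\,\|\Delta_h^2V(x)\|_q.$$

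Also $\|\Delta_h^2V\|_{L^q}\le C\|\Delta_h^2U\|_{L^q}$. Integrating (26) over $0\le x\le h$ and inserting (27), we therefore obtain

$$\|\Delta_h^2F(U)\|_{L^q}\le CL\,\|\Delta_h^2U\|_{L^q}+CL\Big(\sum_{j\ge0}\big[2^{-j(1+1/q)}\|U-V_j\|_{L^q}\big]^{1/2}\Big)^2. \tag{35}$$

For general $n$, fix a direction and apply (35) on almost every line parallel to it. Minkowski's inequality in $L^{2q}$ shows that (35) remains true with norms over $\mathbb R^n$, the differences and convolutions being taken in that direction.

Since $\varphi$ is even and has integral one,

$$V_j-U=\tfrac12\int\varphi(t)\,\Delta^2_{2\ell_jt}U\,dt.$$

The standard inequality $\omega(U,\lambda h)\le(1+\lambda)^2\omega(U,h)$ then gives $\|U-V_j\|_{L^q}\le C\omega(U,2^jh)$. The resulting bound is nondecreasing in $h$ and independent of the direction, so (33) follows.

Choose $\gamma$ with $\alpha<\gamma<1+1/q$. By (33) and the Cauchy–Schwarz inequality,

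$$h^{-\alpha}\omega(F(U),h)\le\mathcal M_U(h):=C_{q,\alpha}L\sum_{j\ge0}2^{-j(\gamma-\alpha)}(2^jh)^{-\alpha}\omega(U,2^jh).$$

The norm of $\mathcal M_U$ in $L^p(dh/h)$ is at most $C_{q,\alpha}L\,|U|_{B^\alpha_{q,p}}$. This proves (34).

Finally, let $f(0)=0$ and $p<\infty$, and let $U_k\to U$ in $B^\alpha_{q,p}$. By (7), $F(U_k)\to F(U)$ in $L^q$. Hence $h^{-\alpha}\omega(F(U_k)-F(U),h)\to0$ for every $h$. These functions are bounded by $2\mathcal M_U+\mathcal M_{U_k-U}$, and the second term tends to zero in $L^p(dh/h)$. Dominated convergence completes the proof. □

**Example 4.4.** Let $f(x)=x_+$, so that $F$ is the semidefinite projection. Then (6) follows from (31) and (32). By (29), on any equally spaced grid along any line, at most $C/\varepsilon^2$ nodes satisfy $\|\Delta_h^2g\|_2>\varepsilon h\|H\|_2$. By Theorem 4.3, the projection acts boundedly on $H^\alpha$ for $0<\alpha<3/2$, uniformly in $d$.

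Averaging cannot be dropped from (32). For $d=1$, $A=h/2$ and $H=-1$, the remainder at $t=0$ has modulus $h/2$.

The order in (32) cannot be improved, even after discarding a small set of $t$. Take $A=\operatorname{diag}(1/d,2/d,\dots,1)$ and $H=-I_d$. A diagonal entry $u$ of $A+tH$ contributes $-u$ to the remainder if $0<u\le h$, and zero otherwise. So for all $0\le t\le1/2$ and $0<h\le1/2$,

$$\lim_{d\to\infty}\frac{\|\mathcal R(A+tH,hH)\|_q}{\|H\|_q}=(q+1)^{-1/q}\,h^{1+1/q}.$$

The range of $\alpha$ in (34) is also optimal for $p<\infty$. If $U$ is a smooth compactly supported scalar function equal to $x$ near zero, then $\omega(U_+,h)\ge c\,h^{1+1/q}$ for small $h$. □

**Example 4.5.** The restriction $q>1$ is needed. Let $f(x)=|x|$, which satisfies $[f]_{2,1}<\infty$, and suppose that (29) held with $q=\rho=1$. Take $t=0$ and $h=1$. The differences $g(k+1)-g(k)$ would have total variation at most $C\|H\|_1$. Their limit as $k\to\infty$ must be $|H|$, because $g(k)/k\to|H|$. We would get

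$$\big\|\,|A+H|-|A|\,\big\|_1\le(C+1)\|H\|_1$$

in all dimensions. Davies [9] showed that no such inequality holds for Hermitian matrices, and these can be realized as real symmetric matrices of twice the size. □

**Example 4.6.** The vector $\lambda(X)$ of ordered eigenvalues is strongly semismooth, and [19] derives the semismoothness of $F$ from this fact. There is no analogue of Theorem 4.1 for $\lambda$.

Let $d=2m$ and $H=\operatorname{diag}(I_m,-I_m)$, and let $A$ be diagonal with distinct entries. The diagonal entries of $A+tH$ cross $m^2$ times. At each crossing, the slopes of two ordered eigenvalues jump by $\pm2$. For small $h$ we thus have

$$\int_{\mathbb R}\big|\Delta_h^2\,\lambda(A+tH)\big|^2\,dt=\tfrac{16}3\,m^2h^3=\tfrac43\,d\,h^3\|H\|_2^2.$$

The constant grows with $d$, whereas by Theorem 4.1 the corresponding constant for $F$ does not. □

## References

[1] A. B. Aleksandrov, V. V. Peller: *Operator Hölder–Zygmund functions*, Adv. Math. 224 (2010) 910–966.

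[2] A. B. Aleksandrov, V. V. Peller: *Functions of operators under perturbations of class $S_p$*, J. Funct. Analysis 258 (2010) 3675–3724.

[3] R. Bhatia: *Matrix Analysis*, Springer, New York (1997).

[4] M. Sh. Birman, M. Z. Solomyak: *Remarks on the spectral shift function*, J. Soviet Math. 3 (1975) 408–419.

[5] G. Bourdaud, Y. Meyer: *Fonctions qui opèrent sur les espaces de Sobolev*, J. Funct. Analysis 97 (1991) 351–360.

[6] G. Bourdaud, W. Sickel: *Composition operators on function spaces with fractional order of smoothness*, RIMS Kôkyûroku Bessatsu B26 (2011) 93–132.

[7] A. Chattopadhyay, C. Coine, S. Giri, C. Pradhan: *Noncommutative $L_p$-differentiability and trace formulae*, arXiv:2602.10694 (2026).

[8] X. Chen, H. Qi, P. Tseng: *Analysis of nonsmooth symmetric-matrix-valued functions with applications to semidefinite complementarity problems*, SIAM J. Optimization 13 (2003) 960–985.

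[9] E. B. Davies: *Lipschitz continuity of functions of operators in the Schatten classes*, J. London Math. Soc. 37 (1988) 148–157.

[10] C. Ding, D. Sun, J. Sun, K.-C. Toh: *Spectral operators of matrices: semismoothness and characterizations of the generalized Jacobian*, SIAM J. Optimization 30 (2020) 630–659.

[11] R. L. Frank, A. Pushnitski: *Kato smoothness and functions of perturbed self-adjoint operators*, Adv. Math. 351 (2019) 343–387.

[12] M. Frazier, B. Jawerth: *A discrete transform and decompositions of distribution spaces*, J. Funct. Analysis 93 (1990) 34–170.

[13] C. Le Merdy, A. Skripka: *Higher order differentiability of operator functions in Schatten norms*, J. Inst. Math. Jussieu 19 (2020) 1993–2016.

[14] P. Oswald: *On the boundedness of the mapping $f\to|f|$ in Besov spaces*, Comment. Math. Univ. Carolinae 33 (1992) 57–66.

[15] A. Parusiński, A. Rainer: *Eigenvalue stability of Hermitian and normal matrices*, arXiv:2603.23056 (2026).

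[16] V. V. Peller: *Hankel Operators and Their Applications*, Springer, New York (2003).

[17] G. Pisier, Q. Xu: *Non-commutative $L^p$-spaces*, in: Handbook of the Geometry of Banach Spaces, Vol. 2, North-Holland, Amsterdam (2003) 1459–1517.

[18] D. Potapov, F. Sukochev: *Operator-Lipschitz functions in Schatten–von Neumann classes*, Acta Math. 207 (2011) 375–389.

[19] A. Shapiro: *On the differentiability of symmetric matrix valued functions*, J. Convex Analysis 30 (2023) 1307–1317.

[20] D. Sun, J. Sun: *Semismooth matrix-valued functions*, Math. Oper. Research 27 (2002) 150–169.
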